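\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\title{\LARGE \bf A Short Convergence Proof for Distributed Convex Optimization\\ in Networks of Single-integrator Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof that the distributed interior-point protocol of Adibzadeh, Zamani, Suratgar, and Menhaj steers single-integrator agents to the constrained minimizer of their total cost. The disagreement between the agents decays exponentially, while the estimator state grows at most linearly. This forces the total gradient to zero, and one convexity inequality then identifies the limit. The gain condition printed with the original theorem is not sufficient, as we show by a counterexample. We replace it by the property it was meant to guarantee, finite-time agreement of the estimator, and we derive that property from a corrected gain condition.
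\end{abstract}

\section{INTRODUCTION}

A network of agents can minimize a sum of private costs by combining a consensus protocol with a local estimate of the global Newton direction. We first recall the works on this approach that are closest to ours.

The authors of \cite{chen} showed that a signum-based estimator tracks, in finite time, the average of signals with bounded derivatives. The paper \cite{rahili} used this estimator to distribute a Newton flow for unconstrained problems. There, the positions also agree in finite time, so the network reduces to a single agent. A centralized Newton flow with a vanishing logarithmic barrier was studied in \cite{fazlyab}. The reference \cite{source} combined the estimator, a barrier, and a saturated consensus term to handle local inequality constraints; see also \cite{sequel}. Its main result, \cite[Theorem 3.10]{source}, asserts convergence to the constrained optimum. The later work \cite{sun} treats strongly convex costs with a different protocol, whose consensus term is weighted by the inverse Hessian.

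In this paper, we give an elementary convergence proof for the protocol of \cite{source}, under the same assumptions on the costs, constraints, and graph. The analysis in \cite{source} uses a practical-consensus lemma, a boundedness lemma, an ultimate-boundedness theorem, Barbalat's lemma, and convergence of the central path. Ours uses two short lemmas and a scalar linear equation. It gives exact consensus for all positive consensus gains, and it accounts for a term that the original computation omits.

The theorem is false as printed, and we make two corrections to its statement. First, it refers to problem (10) of \cite{source}, which has no consensus constraint. The intended target, and the one reached in the simulation there, is the rendezvous problem (8)--(9). Second, it assumes $c>\sup_t\|\kappa_i\|_\infty$, where $c$ is the gain and $\kappa_i$ the state of the estimator. This inequality is used only to quote finite-time agreement from \cite{chen}, but \cite{chen} requires a bound on the derivatives of the estimator's inputs. Example \ref{ex:false} shows that the printed inequality does not suffice. We therefore prove the theorem from finite-time agreement itself, which is where the proof in \cite{source} starts, and we prove finite-time agreement under a corrected gain condition.

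Section \ref{sec:prelim} collects the background. Section \ref{sec:main} contains the problem, the proof, and two examples, and Section \ref{sec:conclude} concludes.

\section{Preliminaries and Notations}\label{sec:prelim}

\subsection{Graph Theory}

Let $\mathcal G$ be an undirected graph with nodes $1,\dots,N$, edge set $\mathcal E$, and neighbor sets $\mathcal N_i$. The sum $\sum_{\mathcal E}$ counts each edge $\{i,j\}$ once. If $v\in\mathbb R^N$ and $\sigma_{ij}=-\sigma_{ji}$, then
\begin{equation}
\sum_i v_i\sum_{j\in\mathcal N_i}\sigma_{ij}=\sum_{\mathcal E}(v_i-v_j)\sigma_{ij}.\label{eq:parts}
\end{equation}
Put $\Pi=I-\frac1N\mathbf 1\mathbf 1^\top$ and $\osc(v)=\max_iv_i-\min_iv_i$. If $\mathcal G$ is connected, then
\begin{equation}
\frac{2}{\sqrt N}\|\Pi v\|\le\osc(v)\le\sum_{\mathcal E}|v_i-v_j|.\label{eq:osc}
\end{equation}
Indeed, $\|\Pi v\|$ is the distance from $v$ to the constant vectors, and every $v_i$ is within $\osc(v)/2$ of the midpoint of the range of $v$. For the second inequality, follow a path from a smallest entry to a largest one.

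\subsection{Solutions of Discontinuous Systems}

The signum function acts componentwise. A term $\sgn(v_i-v_j)$ stands for a value $\sigma_{ij}=-\sigma_{ji}\in[-1,1]$ that equals the usual sign when $v_i\ne v_j$. Solutions are locally absolutely continuous and satisfy the equations almost everywhere. This includes all Filippov solutions.

We recall one standard fact \cite[\S7]{filippov}. Suppose that a differential inclusion on an open set has an upper semicontinuous right-hand side with nonempty compact convex values. Then a solution starts from every point, and the graph of a maximal solution leaves every compact subset. We use this only to discuss how long solutions exist.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. A prime denotes a derivative in position, and a dot a derivative in time. Sums over $i$ run from $1$ to $N$.

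\section{Problem Statement and Main Results}\label{sec:main}

Consider agents with positions $x_i\in\mathbb R$ and dynamics $\dot x_i=u_i$, and let $x=(x_1,\dots,x_N)$. The agents must meet at the solution of
\begin{equation}
\begin{split}
&\min_{s\in\mathbb R}\ F(s)=\sum_if_i(s)\\
&\text{subject to } g_i(s)\le0,\quad i=1,\dots,N.
\end{split}\label{eq:problem}
\end{equation}
The following assumptions of \cite{source} are in force throughout.

\begin{assumption}\label{as:1}
All $f_i$ and $g_i$ belong to $C^2(\mathbb R)$. Each $f_i$ is strictly convex, each $g_i$ is convex, and $F(s)\to\infty$ as $|s|\to\infty$.
\end{assumption}

\begin{assumption}\label{as:2}
Problem \eqref{eq:problem} has a feasible point.
\end{assumption}

\begin{assumption}\label{as:3}
The undirected graph $\mathcal G$ is connected.
\end{assumption}

Thus \eqref{eq:problem} has a unique solution $x^*$. Fix $\alpha>1$. On the set where $g_i(x_i)<0$, define the penalized cost
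\[
L_i(x_i,t)=f_i(x_i)-\mu\ln(-g_i(x_i)),\qquad\mu=\frac{\alpha}{t+1}.
\]
With $b_i=-g_i'/g_i$, its derivatives form the vector
\begin{align*}
z_i=(z_{i1},z_{i2},z_{i3})
&=\Big(\frac{\partial L_i}{\partial x_i},\frac{\partial^2L_i}{\partial x_i\partial t},\frac{\partial^2L_i}{\partial x_i^2}\Big)\\
&=(f_i'+\mu b_i,\ \dot\mu b_i,\ f_i''+\mu b_i').
\end{align*}
Convexity gives $z_{i3}\ge0$.

Our first lemma adapts the duality-gap estimate for logarithmic barriers \cite[Sec.~11.2]{boyd} to agents that are neither in consensus nor on the central path.

\begin{lemma}\label{lem:convex}
Let $g_i(x_i)<0$ for all $i$. Suppose that $x^*<s\le\min_ix_i$ or $\max_ix_i\le s<x^*$. Then, for every $m\ge0$,
\begin{equation}
\begin{split}
0&<F(s)-F(x^*)\\
&\le(s-x^*)\sum_i\big(f_i'(x_i)+mb_i(x_i)\big)+Nm.
\end{split}\label{eq:convex}
\end{equation}
\end{lemma}

\begin{proof}
The point $s$ lies between $x^*$ and each $x_i$, so it is feasible and $F(s)>F(x^*)$. Convexity of $f_i$ gives
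\[
(s-x^*)f_i'(x_i)\ge(s-x^*)f_i'(s)\ge f_i(s)-f_i(x^*).
\]
Convexity of $g_i$ gives
\[
(x_i-x^*)g_i'(x_i)\ge g_i(x_i)-g_i(x^*)\ge g_i(x_i),
\]
so $(x_i-x^*)b_i(x_i)\ge-1$. Since $(s-x^*)/(x_i-x^*)\in(0,1]$, also $(s-x^*)b_i(x_i)\ge-1$. Summing over $i$ yields \eqref{eq:convex}.
\end{proof}

\subsection{Centralized Algorithm}

For $\beta_1,\beta_2>0$, the centralized law of \cite{source} is
\begin{equation}
\dot x_i=w+r_i,\qquad w=-\frac{\sum_j(z_{j1}+z_{j2})}{\sum_jz_{j3}},\label{eq:central}
\end{equation}
where
\[
r_i=-\beta_1\sum_{j\in\mathcal N_i}\tanh\big(\beta_2(x_i-x_j)\big).
\]
Note that $\sum_ir_i=0$. As in the proof of \cite[Theorem 3.13]{rahili}, the common term $w$ has no effect on the disagreement.

\begin{lemma}\label{lem:consensus}
Along any solution of \eqref{eq:central}, $\osc(x)$ and all $|r_i|$ are at most $Ce^{-\gamma t}$ for some $C,\gamma>0$.
\end{lemma}

\begin{proof}
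The vector $\xi=\Pi x$ satisfies $\dot\xi_i=r_i$. By \eqref{eq:parts},
\[
\frac12\frac{d}{dt}\|\xi\|^2=-\beta_1\sum_{\mathcal E}(\xi_i-\xi_j)\tanh\big(\beta_2(\xi_i-\xi_j)\big).
\]
This is nonpositive, so $\xi$ is bounded. On a bounded interval, $y\tanh(\beta_2y)$ is at least a positive multiple of $y^2$. By \eqref{eq:osc} and the Cauchy--Schwarz inequality, the right-hand side is then at most $-\gamma\|\xi\|^2$ for some $\gamma>0$. Hence $\xi$ decays exponentially. Finally, $\osc(x)\le2\|\xi\|$ and $|r_i|\le N\beta_1\beta_2\osc(x)$.
\end{proof}

\subsection{Distributed Algorithm}

The distributed protocol of \cite{source} replaces the sums in \eqref{eq:central} by local estimates $\nu_i\in\mathbb R^3$. With a gain $c>0$, it reads
\begin{align}
\dot\kappa_i&=-c\sum_{j\in\mathcal N_i}\sgn(\nu_i-\nu_j),\qquad\nu_i=\kappa_i+z_i,\label{eq:estimator}\\
\dot x_i&=-\nu_{i3}^{-1}(\nu_{i1}+\nu_{i2})+r_i.\label{eq:protocol}
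\end{align}
Equation \eqref{eq:estimator} conserves $\sum_i\kappa_i$. Since its right-hand side is bounded,
\begin{equation}
\|\kappa_i(t)\|_\infty\le\|\kappa_i(0)\|_\infty+cNt.\label{eq:linear}
\end{equation}

\begin{definition}
A \emph{trajectory} is a maximal solution of \eqref{eq:estimator}--\eqref{eq:protocol} in the region where the protocol is defined, that is, where $g_i(x_i)<0$ and $\nu_{i3}\ne0$ for all $i$. Its time interval is denoted by $[0,t^*)$. The estimator \emph{settles} if $\nu_1=\dots=\nu_N$ on $[T,t^*)$ for some $T<t^*$.
\end{definition}

The next lemma supplies the corrected gain condition. It is a version of the result of \cite{chen}, and we include the usual sliding-mode proof. Sharp conditions for signum protocols are studied in \cite{li}.

\begin{lemma}\label{lem:settle}
Suppose that, along a trajectory, every component of every difference $z_i-z_j$ is $M$-Lipschitz in $t$, and that $c>NM/4$. Put
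\[
T=\frac{N\max_{i,j}\|\nu_i(0)-\nu_j(0)\|_\infty}{4c-NM}.
\]
Then $\nu_1=\dots=\nu_N$ whenever $T\le t<t^*$.
\end{lemma}

\begin{proof}
Fix $l\in\{1,2,3\}$, and let $\delta=\Pi(\nu_{il})_i$ and $\rho=\frac d{dt}\Pi(z_{il})_i$. Almost everywhere, $\rho=\Pi\rho$ and $\osc(\rho)\le M$, so $\|\rho\|\le\sqrt NM/2$ by \eqref{eq:osc}. Now \eqref{eq:parts} and \eqref{eq:osc} give
\[
\frac12\frac d{dt}\|\delta\|^2=\delta^\top\rho-c\sum_{\mathcal E}|\delta_i-\delta_j|\le-\frac{4c-NM}{2\sqrt N}\|\delta\|.
\]
Since $\|\delta(0)\|\le\sqrt N\osc(\delta(0))/2$, the vector $\delta$ reaches zero by time $T$ and stays there.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:3} hold, and let $\sum_i\kappa_i(0)=0$. Consider a trajectory along which the estimator settles, for instance by Lemma \ref{lem:settle}.
\begin{enumerate}
\item[(i)] If $t^*=\infty$, then $x_i(t)\to x^*$ for every $i$.
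\item[(ii)] No agent reaches the boundary of its constraint or escapes to infinity in finite time. Moreover, $t^*=\infty$ unless the divisor in \eqref{eq:protocol} degenerates, meaning $\liminf_{t\to t^*}\nu_{i3}=0$. In particular, $t^*=\infty$ if some $f_k''$ is positive everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\sum_i\kappa_i=0$, the common value of the $\nu_i$ for $t\ge T$ is $\frac1N\sum_iz_i$. Thus \eqref{eq:protocol} becomes \eqref{eq:central}. By the chain rule, the total gradient $S=\sum_iz_{i1}$ satisfies
\begin{equation}
\begin{split}
\dot S&=\sum_i\big(z_{i3}(w+r_i)+z_{i2}\big)\\
&=-S+\sum_iz_{i3}r_i=-S-\sum_i\kappa_{i3}r_i.
\end{split}\label{eq:key}
\end{equation}
The last step holds because $z_{i3}+\kappa_{i3}$ is independent of $i$ and $\sum_ir_i=0$.

(i) By \eqref{eq:linear} and Lemma \ref{lem:consensus}, the last sum in \eqref{eq:key} is $O(te^{-\gamma t})$. Variation of constants gives $S\to0$.

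Fix $\varepsilon>0$. Whenever $\min_ix_i\ge x^*+\varepsilon$, Lemma \ref{lem:convex} with $m=\mu$ gives
\[
0<F(x^*+\varepsilon)-F(x^*)\le\varepsilon|S|+N\mu.
\]
The right-hand side tends to zero, so $\min_ix_i<x^*+\varepsilon$ for all large $t$. Likewise, $\max_ix_i>x^*-\varepsilon$ for all large $t$. Since $\osc(x)\to0$, every $x_i$ tends to $x^*$.

(ii) Suppose that $t^*<\infty$, and work on $[T,t^*)$. Choose $s_-<x^*<s_+$ with $F(s_\pm)>F(x^*)+N\alpha$. Lemma \ref{lem:convex} with $m=\mu+\dot\mu\in[0,\alpha]$ shows that $w<0$ when $\min_ix_i\ge s_+$, and $w>0$ when $\max_ix_i\le s_-$. The mean position has derivative $w$, and $\osc(x)$ is bounded, so $x$ is bounded.

By \eqref{eq:linear} and \eqref{eq:key}, each $z_{i1}=S/N-\kappa_{i1}$ is bounded, and hence so is $b_i(x_i)$. But $|b_i|$ tends to infinity at a zero of $g_i$, because a convex function that takes a negative value has nonzero derivative at its zeros. So $x_i$ stays in a compact subset of $\{g_i<0\}$. Maximality now forces $\nu_{i3}=\frac1N\sum_jz_{j3}$ to have lower limit zero. This is impossible if $f_k''>0$ everywhere, since $\nu_{i3}\ge f_k''(x_k)/N$.
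\end{proof}

\begin{remark}
Differentiating the total gradient is an idea from \cite{rahili,source}. Equations (29)--(30) of \cite{source} amount to $\dot S=-S$. They use the estimate $\nu_{i3}$ where the chain rule produces the local Hessian $z_{i3}$, and so omit the sum in \eqref{eq:key}. That sum vanishes after a finite time in \cite{rahili}, and \cite{sun} cancels it by changing the protocol. Here it is controlled by the trivial bound \eqref{eq:linear}. Together with Lemma \ref{lem:convex}, this is why the proof of (i) needs no prior bound on the positions or the Hessians, no strong convexity, and no strictly feasible point common to all agents.
\end{remark}

\subsection{Examples}

The first example refutes the theorem with its printed gain condition. It works for every $c$, so raising the gain alone cannot repair the statement.

\begin{example}\label{ex:false}
Take two adjacent agents with
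\begin{gather*}
f_1(s)=f_2(s)=s^2/2,\quad g_1(s)=s,\quad g_2\equiv-1,\\
\alpha=2,\quad\beta_1=100,\quad\beta_2=1,\\
x(0)=(-1,3),\quad\kappa_1(0)=\kappa_2(0)=0,
\end{gather*}
and any $c>0$. We show that agent 1 hits its boundary at a time $t^*\le1/65$, while $x_2>1$. The protocol thus breaks down without a rendezvous, although $\|\kappa_i\|_\infty\le ct\le c/65$ throughout.

Put $y=-x_1$, $h=\mu/y^2$, and $k=\kappa_2=-\kappa_1$. Then
\begin{gather*}
z_1=(\mu/y-y,\ \dot\mu/y,\ 1+h),\qquad z_2=(x_2,0,1),\\
\dot k=c\sgn(z_1-z_2-2k).
\end{gather*}
Let $[0,\tau)\subseteq[0,t^*)$ be the largest interval on which $\dot x_1>1$ and $1<x_2<4$. Both conditions hold at $t=0$. On this interval $t<1$ and $y\le1$, so $h\ge1$, $0\le z_{11}\le h$, and $-h\le z_{12}\le0$. Also $h$ increases, since $\dot h/h=2\dot x_1/y-1/(t+1)$.

Each component of $k$ starts at zero and moves toward the same component of $(z_1-z_2)/2$. Therefore
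\[
|k_1|,|k_2|\le2h,\qquad0\le k_3\le h/2.
\]
Moreover, $|k_1|,|k_2|\le4k_3$. This holds at $t=0$ and whenever $k_3=h/2$, and at almost all other times $\dot k_3=c\ge|\dot k_1|,|\dot k_2|$. Consequently,
\begin{align*}
|\dot x_1-r_1|&\le\frac{5h}{1+h/2}\le10,\\
|\dot x_2-r_2|&\le\frac{4+8k_3}{1+k_3}\le8.
\end{align*}
Since $r_1=-r_2\ge100\tanh1>75$, we obtain $\dot x_1>65$ and $\tau\le1/65$. Hence $|x_1+x_2-2|\le18/65$, which gives $3/2<x_2<7/2$. Neither condition defining $\tau$ can therefore fail, so $\tau=t^*$. The state is bounded and $\nu_{13},\nu_{23}\ge1$, so maximality forces $x_1\to0$ as $t\to t^*$.
\end{example}

The second example shows that the estimator can settle when a constraint is active. It also shows that Theorem \ref{thm:main} covers trajectories that the printed inequality excludes.

\begin{example}
Take the four agents on a path from \cite{source}. Their costs are $(s+2)^2$, $s^2$, $(s-10)^2$, and $(s-2)^2$. Their constraint functions are $s-1$, $s-2$, $s-4$, and we set $g_4\equiv-1$. Here $x^*=1$. Place all agents at $1-y(t)$, where $y>0$ is determined by $S=0$, that is,
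\[
\mu=\frac{12+8y}{y^{-1}+(1+y)^{-1}+(3+y)^{-1}}.
\]
The right-hand side is unbounded, extends smoothly to $[0,\infty)$ with positive derivative, and equals $12y+O(y^2)$ near zero. Thus $y=\mu\eta(\mu)$, with $\eta$ smooth and positive on $[0,\alpha]$ and $\eta(0)=1/12$.

Set $\kappa_i=\frac14\sum_jz_j-z_i$. The estimates then agree, and differentiating $S=0$ gives \eqref{eq:protocol}. All entries of the $z_i$ are smooth functions of $\mu\in[0,\alpha]$, apart from a term $144/\mu=144(t+1)/\alpha$ in $z_{13}$. So the $\dot\kappa_i$ are bounded. For large $c$, \eqref{eq:estimator} holds with $\sigma_{i,i+1}=-(\dot\kappa_1+\dots+\dot\kappa_i)/c$. This trajectory satisfies the hypotheses of Theorem \ref{thm:main}, yet $\kappa_{13}\sim-108(t+1)/\alpha$ is unbounded.
\end{example}

\section{Conclusions}\label{sec:conclude}

We proved that the protocol of \cite{source} drives every agent to the constrained optimum once its estimator settles, provided that the Hessian it divides by does not vanish. The proof consists of exponential consensus, the linear equation \eqref{eq:key}, and the convexity inequality \eqref{eq:convex}. We also showed that the printed gain condition is insufficient, and gave a corrected one. Like the printed condition, it is a condition on the trajectory. Trajectories that exist for all time but never settle are covered neither by our proof nor by the argument of \cite{source}, and we make no claim about them.

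\end{document}
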